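# Sparse Recovery with Stable Projections from αK log(N/K) + O(K) Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Signals arising in data streams and anomaly detection are often sparse, or are dominated by a few large coordinates. Li and Zhang proposed to measure a $K$-sparse signal of length $N$ with an i.i.d. $\alpha$-stable matrix. For small $\alpha$, they showed that about $K\log(N/\delta)$ measurements detect its support with probability $1-\delta$.

We keep their matrix and change the decoder. For every $0<\alpha\le 2-\varepsilon$, we recover the signal exactly, in polynomial time, from
$$(1+\varepsilon)\,\alpha K\log\frac{N}{K\delta}+O_\varepsilon\Big(K+\log\frac1\delta\Big)$$
measurements. The bound is uniform in $\alpha$ and needs no assumption on the nonzero values. The leading constant is thus multiplied by $\alpha$, and $O(K)$ measurements suffice when $\alpha\le 1/\log(N/K)$.

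For an arbitrary signal, one scan of the coordinates lists those that carry at least a $1/K$ fraction of $\sum_i|x_i|^\alpha$. For this task we prove that the leading term $\alpha K\log(N/K)$ is optimal, including its constant, among all linear sketches and all decoders.

## 1 Introduction

In compressed sensing one observes $\mathbf y=\mathbf{xS}$, where $\mathbf x\in\mathbb R^{1\times N}$ is a fixed signal and $\mathbf S=(s_{ij})\in\mathbb R^{N\times M}$ is a random design matrix. Li and Zhang [1] take the $s_{ij}$ to be i.i.d. $\alpha$-stable. With threshold $\epsilon$, their minimum estimator removes all zero coordinates of a $K$-sparse signal with probability $1-\delta$ once
$$M\ge \frac{\log((N-K)/\delta)}{\log\big(1+(\epsilon/\|\mathbf x\|_\alpha)^{\alpha/(1-\alpha)}\big)} .$$
As $\alpha\to0$, this is about $K\log((N-K)/\delta)$. They obtain a bound free of $\log N$ only for an idealized procedure, which assumes that recovered values have no error.

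We prove three results.

* **Exact recovery (Theorem 1).** The same design needs only $(1+\varepsilon)\alpha K\log(N/(K\delta))+O_\varepsilon(K+\log(1/\delta))$ measurements. The decoder also tolerates stable measurement noise. At the value $\alpha=0.03$ used in [1], the leading constant drops by a factor of about 33.
* **Arbitrary signals (Theorem 2).** With $(1+\varepsilon)\alpha K\log(N/K)+O_\varepsilon(K\log(1/\delta))$ measurements, one scan returns a list of expected size $O_\varepsilon(K)$. It contains each $i$ with $|x_i|^\alpha\ge\|\mathbf x\|_\alpha^\alpha/K$ with probability $1-\delta$.
* **Optimality (Theorem 3).** As $K$ and $N/K$ grow, every linear sketch with this last guarantee needs $(1-\delta-o(1))\alpha K\log(N/K)$ measurements.

### 1.1 Review of the α-Stable Distribution

We write $S\sim S(\alpha,1)$ if $Ee^{\sqrt{-1}tS}=e^{-|t|^\alpha}$. Its density $f$ is positive, even, and decreasing on $[0,\infty)$. The *weight* of a vector is $w(\mathbf v)=\sum_i|v_i|^\alpha$. For i.i.d. $s_i\sim S(\alpha,1)$, the sum $\sum_iv_is_i$ has density $p_{w(\mathbf v)}$, where
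$$p_b(z)=b^{-1/\alpha}f(b^{-1/\alpha}z),\qquad p_b*p_{b'}=p_{b+b'} .$$

Throughout the paper,
$$0<\varepsilon,\delta\le\tfrac12,\qquad 0<\alpha\le2-\varepsilon,\qquad 1\le K\le N,\qquad \eta=\varepsilon/40 .$$
Logarithms are natural. The positive constants $c,C,C_0,C_1$ **depend only on $\varepsilon$**, and $c,C$ may change from line to line. The constant $C_1\ge1$ is the one in Lemma 1, and $\Lambda=10C_1$.

Running times count exact real operations, including floors, powers, logarithms and evaluations of $f$. The decoder knows $\alpha,\varepsilon,\delta$ and an upper bound $K$ on the sparsity.

### 1.2 The Proposed Recovery Algorithm

The first $M_1=\lceil C_0(K+\log(1/\delta))\rceil$ measurements form the *estimation batch*, where $C_0$ is sufficiently large. The other $M_2=M-M_1$ form the *detection batch*. Both batches are reused in every round. We compute three statistics from a residual $\mathbf r=\mathbf y-\hat{\mathbf x}\mathbf S$.

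The **scale estimator** uses the estimation batch. Let $F$ be the distribution function of $|S|^\alpha$. By Lemma 1, a fixed interval $[1/C,C]$ carries half the mass of $F$. We can therefore fix $z_*>0$ and $\kappa_0=\kappa_0(\varepsilon)>0$ with $F((1+\eta)z_*)-F(z_*)\ge2\kappa_0$. Let $Q$ be the empirical quantile of the $|r_j|^\alpha$ at level $F(z_*)+\kappa_0$, and put
$$a=(1+\eta)Q/z_*,\qquad \tau=(\Lambda a)^{1/\alpha}.$$

The **majority estimator** also uses the estimation batch. Let $d=2K+1$ and $\kappa=\eta/(16\Lambda)$. The *levels* are $\kappa/d,2\kappa/d,\dots,\kappa$. For a coordinate $i$, a number $t$ is *supported at level $p$* if $|r_j-ts_{ij}|\le\tau$ for strictly more than half of the indices in
$$J_i(p)=\{j\le M_1:\ |s_{ij}|^\alpha>1/p\}.$$
The estimate $\hat v_i$ is a number supported at all levels $\ge p$, for the smallest level $p$ at which such a number exists. If there is none, or if $a=0$, we put $\hat v_i=0$.

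The **likelihood score** uses the detection batch. Let $\omega=\eta^{2/\alpha}\le\eta$. Consider the grid points
$$t=\pm(\eta a/K)^{1/\alpha}(1+\omega)^m,\qquad m=0,1,\dots,\qquad |t|^\alpha<a,$$
with masses $\nu(t)=1/(4(m+1)^2)$, whose sum is less than 1. A grid point $t$ is a *candidate* for $i$ if $|r_j/s_{ij}-t|\le2\omega|t|$ for some $j>M_1$. Define
$$L_i(t)=\prod_{j>M_1}\frac{p_{a-|t|^\alpha}(r_j-ts_{ij})}{p_a(r_j)},\qquad \mathcal E_i=\max_{t\text{ a candidate for }i}\nu(t)L_i(t),$$
with $\mathcal E_i=0$ if there is no candidate.

> **Algorithm 1.** Put $\gamma=\delta/(9\log(eN/K))$ and $A=\emptyset$. Repeat the following round.
>
> **Estimation.** Let $\hat{\mathbf x}$ be the vector supported on $A$ that solves the first $|A|$ equations of $\mathbf y=\hat{\mathbf x}\mathbf S$. Repeat $M_1$ times: compute $\mathbf r$ and $a$, and add $\hat v_i$ to $\hat x_i$ for all $i\in A$ simultaneously. Recompute $\mathbf r$ and $a$. If $a=0$, output $\hat{\mathbf x}$.
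>
> **Detection.** Sort the scores of the coordinates outside $A$ as $\mathcal E_{(1)}\ge\mathcal E_{(2)}\ge\cdots$, breaking ties by index. Find the smallest $k\le K$ with $\mathcal E_{(k)}\ge N/(\gamma k)$, and *select* the top $k$ coordinates. If there is no such $k$, output $\hat{\mathbf x}$.
>
> **Iteration.** Add the selected coordinates to $A$. If now $|A|>2K$, output $\hat{\mathbf x}$.

There are at most $2K+1$ rounds. Each measurement gives $O(1)$ candidates per coordinate, so one scan costs $O(NM^2)$. A majority estimate costs $O(M^2)$, since it suffices to test the endpoints of the intervals $\{t:|r_j-ts_{ij}|\le\tau\}$. The total cost is $O(KNM^2+K^2M^3)$, whatever $\alpha$ and the dynamic range of $\mathbf x$ may be.

## 2 Intuition

### 2.1 Why the Factor α?

Suppose coordinate $i$ carries a fraction $q_i$ of the weight. Conditioning on $s_{ij}$ multiplies the scale of $y_j$ by $(1-q_i)^{1/\alpha}$. Subtracting differential entropies gives the mutual information
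$$I(s_{ij};y_j)=\frac1\alpha\log\frac1{1-q_i}.\tag{1}$$
For $q_i=1/K$ this is about $1/(\alpha K)$. Placing $i$ in a list of size $O(K)$ takes about $\log(N/K)$ nats, which suggests $M\approx\alpha K\log(N/K)$.

The minimum estimator records only whether a ratio $y_j/s_{ij}$ is near zero. An informative ratio, however, agrees with $x_i$ in order $1/\alpha$ digits. The likelihood score uses all of these digits.

### 2.2 Why Can the Measurements Be Reused?

Given the estimation batch, $\hat{\mathbf x}$ is a function of $A$ alone. The selection rule admits so few false positives that $A$ ranges over only $e^{O(K)}$ sets. For each set, the sum of the logarithmic scores of the missing coordinates concentrates with failure probability $e^{-cM_2}$. A union bound therefore costs only $O(K)$ extra measurements. Most of the technical work goes into keeping $c$ bounded below as $\alpha\to0$.

## 3 Baselines and Related Work

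**Designs with i.i.d. entries.** With a Gaussian matrix, linear programming has threshold $(2+o(1))K\log(N/K)$ as $K/N\to0$ [4]. This is the value of our leading term at $\alpha=2$. For nonnegative signals and skewed stable matrices, Li, Zhang and Zhang [2] obtain $(C_\alpha+o(1))\epsilon^{-\alpha}\|\mathbf x\|_\alpha^\alpha\log(N/\delta)$, where $C_\alpha\to1$ as $\alpha\to0$. Very sparse Gaussian matrices give $1.551eK\log(K/\delta)$ [3].

A bound of the form $O(K+pK\log(N/K))$ is due to Chartrand and Staneva [5], for Gaussian matrices and $\ell_p$ minimization with $p<1$. That optimization problem is NP-hard in general [6].

**Structured designs.** For exactly sparse signals, Prony's method uses $2K$ measurements and sparse-graph constructions use $O(K)$ [7]. Spatial coupling uses $K+o(N)$ for random signals [8]. Theorem 1 concerns the i.i.d. stable design and does not improve these counts. Our optimality claim over all designs concerns Theorem 2.

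**Heavy hitters.** CountSketch [9, 10] and ExpanderSketch [11] find the $\ell_\alpha$ heavy hitters with $O(K\log N)$ measurements. For fixed $\alpha$, the order of the corresponding bit complexity is optimal [10]. To our knowledge, neither the leading constant for listing heavy hitters nor its dependence on $\alpha$ was known.

**Borrowed ideas.**

* The likelihood of $(y_j,s_{ij})$, and its peaks at the ratios, appear in [1].
* Quantile estimation of the scale is due to Indyk [12].
* The majority estimator combines iterated median estimation [13] with Lepski's choice of scale [14].
* The selection rule is a variant of the e-BH procedure of Wang and Ramdas [15].
* Successive decoding by thresholding appears in [16], and comparison with a reference run in [17].
* The lower bound combines the geometrically decaying signals of [10, 18] with the Gaussian channel argument of [19].

## 4 Analysis of the Algorithm

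We allow measurement noise:
$$\mathbf y=\mathbf{xS}+\sigma\mathbf s_0 .$$
Here $\sigma\ge0$ is unknown, and $\mathbf s_0$ is an independent, unobserved row of i.i.d. $S(\alpha,1)$ variables. We regard the noise as an extra coordinate $x_0=\sigma$ that is never selected. Then $\mathbf r=\mathbf{vS}$, where $\mathbf v=\mathbf x-\hat{\mathbf x}$ and $v_0=\sigma$.

Let $T\subseteq\{1,\dots,N\}$ be the support of the signal, with $|T|\le K$. The weight not covered by $A$ is
$$V(A)=\sigma^\alpha+\sum_{i\in T\setminus A}|x_i|^\alpha .$$

### 4.1 Probability Bounds

Let $\psi=-\log f$, $z_0=\frac12(\alpha/3)^{1/\alpha}$ and $\langle z\rangle=|z|+z_0$.

**Lemma 1.** *Let $S\sim S(\alpha,1)$.*

*(a) For $t>0$, $\ c\min(1,1/t)\le\Pr(|S|^\alpha>t)\le C_1/t$.*

*(b) For $R>0$, $\ \Pr(|S|^\alpha\le1/R)\le CR^{-1/4}$. If $R\le3/\alpha$, this probability is at most $Ce^{-cR}$.*

*(c) For all $z$, $\ |\psi'(z)|\le C/\langle z\rangle$ and $|\psi''(z)|\le C/\langle z\rangle^2$.*

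**Proof:** See Appendix A. □

**Lemma 2.** *Let the $s_i$ be i.i.d. $S(\alpha,1)$ and let $\tau^\alpha\ge\Lambda w(\mathbf v)$. Let $G_i$ be an event depending only on $s_i$, and suppose $\mu=\sum_i\Pr(G_i)\le0.1$. With probability at least $0.8\mu$, exactly one $G_i$ occurs and, for that $i$, $|\sum_{l\ne i}v_ls_l|\le\tau$.*

**Proof:** Given $G_i$, some other $G_l$ occurs with probability at most $0.1$. By Lemma 1(a), the sum exceeds $\tau$ in modulus with probability at most $C_1/\Lambda=0.1$. Add the probabilities of the resulting disjoint events. □

### 4.2 Analysis of the Majority Estimator

**Lemma 3.** *Each of the following holds with probability at least $1-Ce^{-cM_1}$, where $c$ and $C$ do not depend on $C_0$ once $C_0$ is large.*

*(a) For all $\mathbf v$ in a fixed subspace of dimension at most $d$, the scale estimate from $\mathbf r=\mathbf{vS}$ satisfies*
$$(1+\eta)w(\mathbf v)\le a\le(1+\eta)^2w(\mathbf v).\tag{2}$$

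*(b) For all $\mathbf v$ supported on a fixed set $U$ with $|U|\le d$, $\ \sum_{i\in U}|\hat v_i-v_i|^\alpha\le\eta\,w(\mathbf v)$.*

**Proof:** See Appendix B. □

**Lemma 4.** *Fix $A$ with $|A\cup T|\le2K$. With probability at least $1-Ce^{-cM_1}$, the Estimation step on $A$ ends with (2) and $w(\mathbf v_A)\le2\eta V(A)$.*

**Proof:** Write $V=V(A)$. Let $\mathbf u$ be the contribution of the coordinates outside $A$, including coordinate 0, to the first $|A|$ measurements. By Cramer's rule, the initial error at $i\in A$ is
$$v_i=-(\mathbf u\cdot\mathbf h)/(\mathbf s_i\cdot\mathbf h),$$
where $\mathbf s_i$ is row $i$ of the square system and $\mathbf h$ is its vector of cofactors. The vectors $\mathbf u,\mathbf s_i,\mathbf h$ are independent, and $\mathbf h\ne0$ almost surely. Thus $v_i$ is distributed as $V^{1/\alpha}S_2/S_1$, with $S_1,S_2$ i.i.d. $S(\alpha,1)$.

Lemma 1 gives $\Pr(|S_2/S_1|^\alpha>R)\le CR^{-1/8}$. So initially $w(\mathbf v_A)\le2K2^{M_1}V$, except with probability $Ce^{-cM_1}$.

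Apply Lemma 3 with $U=\{0\}\cup A\cup T$. Each update replaces $w(\mathbf v_A)$ by at most $\eta(w(\mathbf v_A)+V)$. After $M_1\ge 2K$ updates,
$$w(\mathbf v_A)\le2K(2\eta)^{M_1}V+\frac{\eta}{1-\eta}V\le2\eta V.\qquad\square$$

### 4.3 Analysis of the Likelihood Score

#### 4.3.1 False Positives

Suppose the detection entries of row $i$ are independent of $(\mathbf r,a)$. The convolution identity for $p_b$ gives $E(L_i(t)\mid\mathbf r,a)=1$ at every grid point. Bounding the maximum over candidates by the sum over the whole grid gives
$$E(\mathcal E_i\mid\mathbf r,a)\le1.\tag{3}$$

**Lemma 5.** *The expected number of zero coordinates ever selected by Algorithm 1 is at most $3\gamma K$.*

**Proof:** Fix $i\notin T$. Consider a reference run in which $\mathcal E_i$ is always replaced by 0. This run is independent of row $i$. Let $k_u$ be the number of coordinates it selects in round $u$, with $k_u=K$ if it selects none. Every round starts with $|A|\le2K$, so $\sum_uk_u\le3K$.

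Lowering the score of an unselected coordinate does not change the outcome of Detection. Hence the true run agrees with the reference run until it selects $i$.

Suppose this happens in round $u$, with $k$ coordinates selected. Raising a score cannot increase the smallest admissible $k$, so $k\le k_u$. Therefore $\mathcal E_i\ge N/(\gamma k_u)$, where $\mathcal E_i$ is computed from the pair $(\mathbf r,a)$ of the reference run.

Condition on all other rows. By (3) and Markov's inequality, $i$ is selected with probability at most $\sum_u\gamma k_u/N\le3\gamma K/N$. Sum over $i$. □

#### 4.3.2 False Negatives

Fix $\mathbf v\ne0$, not necessarily sparse, and a number $a$ satisfying (2). Let $\mathbf r=\mathbf{vS}$ on the detection batch. Put $q_i=|v_i|^\alpha/a$ and $q(B)=\sum_{i\in B}q_i$. If $q_i\ge\eta/K$, let $t_i$ be the grid point obtained by rounding $v_i$ towards zero.

**Lemma 6.** *Let $M_2\ge3K/\eta^4$, and let $B$ be a fixed set of coordinates with $q_i\ge\eta/K$. Suppose that $|B|=1$ or $q(B)\ge\eta$. With probability at least $1-2e^{-cM_2q(B)}$, both of the following hold:*

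*(a) For some $i\in B$, $t_i$ is a candidate for $i$.*

*(b) $\displaystyle\sum_{i\in B}\log\big(\nu(t_i)L_i(t_i)\big)\ge(1-4\eta)\frac{M_2\,q(B)}{\alpha}$.*

**Proof:** See Appendix C. □

### 4.4 Required Number of Measurements

**Theorem 1.** *There is $C=C(\varepsilon)$ such that the following holds for all $0<\alpha\le2-\varepsilon$. Let $\mathbf x\in\mathbb R^{1\times N}$ have at most $K$ nonzero entries, and suppose*
$$M\ge(1+\varepsilon)\,\alpha K\log\frac N{K\delta}+C\Big(K+\log\frac1\delta\Big).$$
*With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\sum_{i=1}^N|\hat x_i-x_i|^\alpha\le\frac{80}{\varepsilon}\,\sigma^\alpha .$$
*In particular, $\hat{\mathbf x}=\mathbf x$ when there is no noise.*

**Proof:** Let $K_0=K/\log(eN/K)\le K$. Call $A$ *regular* if $|A\setminus T|\le K_0$. The number of regular sets is at most $2^K(eN/K_0)^{K_0}\le e^{3K}$. We use three events, each of which fails with probability at most $\delta/3$.

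1. At most $K_0$ zero coordinates are ever selected. This follows from Lemma 5 and Markov's inequality, since $3\gamma K/K_0=\delta/3$.
2. The conclusion of Lemma 4 holds for every regular $A$. This follows from a union bound when $C_0$ is large.
3. Condition on an estimation batch for which event 2 holds. Each regular $A$ then determines a fixed pair $(\mathbf v,a)$. Event 3 is that the conclusions of Lemma 6 hold for all these pairs with $\mathbf v\ne0$, and all eligible $B\subseteq T$ with $q(B)\ge\eta$. It fails with probability at most $2e^{4K}e^{-c\eta M_2}$, which is at most $\delta/3$ when $C$ is large.

Assume all three events. Every set $A$ in the run is regular, so $|A|$ never exceeds $2K$. Consider the last round and write $V=V(A)$. We claim that $\eta V\le\sigma^\alpha$. This proves the theorem, because $w(\mathbf v)\le(1+2\eta)V\le 2V$.

Suppose instead that $\sigma^\alpha<\eta V$. Then $a>0$ by (2), so the algorithm stopped because Detection found no admissible $k$. Also $a\le(1+\eta)^2(1+2\eta)V$, which gives $V\ge(1-4\eta)a$. Hence $H=\{i\in T\setminus A:q_i\ge\eta/K\}$ satisfies
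$$q(H)\ge(1-\eta)V/a-\eta\ge1-6\eta .$$

Let $B$ be the set of $i\in H$ for which $t_i$ is a candidate. Lemma 6(a) forces $q(H\setminus B)<\eta$, so $q(B)\ge1-7\eta$. By Lemma 6(b),
$$\sum_{i\in B}\log\mathcal E_i\ge(1-11\eta)M_2/\alpha .$$

On the other hand, no $k$ is admissible, and $|B|\le K$. Therefore
$$\sum_{i\in B}\log\mathcal E_i<\sum_{k=1}^K\log\frac N{\gamma k}\le K\log\frac{eN}{\gamma K}\le(1+\eta)K\log\frac N{K\delta}+C'K,$$
where $C'$ depends only on $\eta$. Since $(1-11\eta)(1+\varepsilon)\ge1+\eta$ and $\alpha\le2$, the last two displays contradict each other when $C$ is large. □

## 5 Signals That Are Not Sparse

Now let $\mathbf x\ne0$ be arbitrary and $\sigma=0$. Call $i$ *heavy* if $|x_i|^\alpha\ge w(\mathbf x)/K$. With $K=\lceil(\|\mathbf x\|_\alpha/\epsilon)^\alpha\rceil$, every coordinate above the threshold $\epsilon$ of [1] is heavy.

### 5.1 Detection in One Scan

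Compute $a$ and the scores from $\mathbf r=\mathbf y$, as in the first round of Algorithm 1. Output
$$\mathcal L=\{i:\ \mathcal E_i\ge e^{\lambda}N/K\},\qquad\lambda=\frac{\eta M_2}{\alpha K}.$$

**Theorem 2.** *There is $C=C(\varepsilon)$ such that the following holds for all $0<\alpha\le2-\varepsilon$ and $\mathbf x\neq0$. If*
$$M\ge(1+\varepsilon)\,\alpha K\log(N/K)+CK\log(1/\delta),$$
*then each heavy coordinate belongs to $\mathcal L$ with probability at least $1-\delta$, and $E|\mathcal L|\le160K/\varepsilon$.*

**Proof:** By Lemma 3(a), (2) holds for $\mathbf v=\mathbf x$ except with probability $\delta/2$. A heavy coordinate then has $q_i\ge(1-2\eta)/K$. Apply Lemma 6 with $B=\{i\}$. Except with a further probability $\delta/2$,
$$\log\mathcal E_i\ge(1-6\eta)\frac{M_2}{\alpha K}\ge\lambda+\log\frac NK .$$

For the size of the list, condition on the estimation batch. Let $q_i'=|x_i|^\alpha/w(\mathbf x)$. At most one coordinate has $q_i'>1/2$. For any other $i$, let $P$ be the joint law of row $i$ and $\mathbf y$ on the detection batch, and let $P'$ be the product of its two marginals.

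By (1), $\mathrm{KL}(P\|P')\le2M_2q_i'/\alpha$. By (3), $P'(i\in\mathcal L)\le e^{-\lambda}K/N$. Apply the entropy inequality $E_Ph\le\mathrm{KL}(P\|P')+\log E_{P'}e^h$ to $h=\lambda1\{i\in\mathcal L\}$:
$$\lambda P(i\in\mathcal L)\le2M_2q_i'/\alpha+K/N .$$
Summing over $i$ and using $\lambda\ge1$ gives $E|\mathcal L|\le1+2K/\eta+K\le4K/\eta$. □

### 5.2 A Lower Bound for All Design Matrices

**Theorem 3.** *Let $\mathbf S$ be an $N\times M$ random matrix with any distribution. Suppose a decoder maps $(\mathbf S,\mathbf{xS})$ to a list such that, for every $\mathbf x\ne0$, the expected size of the list is at most $D$ and each heavy coordinate is listed with probability at least $1-\delta$. If $k=K(1-e^{-N/(4K)})^2-1$ is positive, then*
$$M\ge\alpha k\Big((1-\delta)\log\frac N{2D}-2\Big).$$

**Proof:** We may assume $D\le N/2$, and we include any randomness of the decoder in $\mathbf S$. Let $\rho=e^{-1/(\alpha k)}$ and $h=\lceil N/2\rceil$. Draw $i_1,\dots,i_n$ in turn, each uniformly among the indices not used in the preceding $h-1$ draws. The number $N_l$ of choices for $i_l$ is deterministic and at least $N/2$. With $\mathbf e_i$ the unit vectors and $\mathbf g$ a standard Gaussian vector, put
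$$\mathbf x^{(l)}=\sum_{m=l}^n\rho^m\mathbf e_{i_m},\qquad\mathbf y=(\mathbf x^{(1)}+b\rho^n\mathbf g)\mathbf S ,$$
where $b>0$ is chosen below.

*Each $i_l$ becomes heavy once its predecessors are removed.* If $\alpha\le1$, subadditivity gives $w(\mathbf x^{(l)})\le\rho^{\alpha l}/(1-\rho^\alpha)$. If $\alpha>1$, split the sum into blocks of $h$ terms, within which the indices are distinct. The triangle inequality gives the same bound with an extra factor
$$(1-\rho^h)^{-\alpha}\le(1-e^{-N/(4K)})^{-2}.$$
Since $1/(1-\rho^\alpha)<k+1$, in both cases $w(\mathbf x^{(l)})\le K'\rho^{\alpha l}$ for some $K'<K$ independent of $l$ and $n$. Coordinate $i_l$ of $\mathbf x^{(l)}$ is at least $\rho^l$.

Fix $\delta'\in(\delta,1)$. We can therefore choose $b$, independent of $l$ and $n$, so that $i_l$ is heavy in $\mathbf x^{(l)}+b\rho^n\mathbf g$ with probability at least $1-(\delta'-\delta)$.

*Information needed.* From $\mathbf y$, $\mathbf S$ and $i_{<l}$ we can form the measurements of this vector and run the decoder. Its list contains $i_l$ with some probability $P\ge1-\delta'$. Conditioning on whether it does, and using Jensen's inequality,
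$$H(i_l\mid\mathbf y,\mathbf S,i_{<l})\le\log2+(1-P)\log N_l+P\log(D/P).$$
Also $H(i_l\mid\mathbf S,i_{<l})=\log N_l$. The chain rule gives
$$I(i_1,\dots,i_n;\mathbf y\mid\mathbf S)\ge n\Big((1-\delta')\log\frac N{2D}-2\Big).$$

*Information available.* Given $\mathbf S$, observing $\mathbf y$ is equivalent to observing an orthogonal projection of $\mathbf x^{(1)}+b\rho^n\mathbf g$ of rank at most $M$. Since $\|\mathbf x^{(1)}\|_2\le1/(1-\rho)$, the Gaussian channel bound gives
$$I(i_1,\dots,i_n;\mathbf y\mid\mathbf S)\le\frac M2\log\Big(1+\frac{\rho^{-2n}}{b^2(1-\rho)^2}\Big)=\frac{nM}{\alpha k}+O(1)$$
as $n\to\infty$. Divide by $n$, let $n\to\infty$, and then let $\delta'\downarrow\delta$. □

To compare Theorems 2 and 3, fix $\alpha\in(0,2)$. Let $K\to\infty$, $N/K\to\infty$ and $\delta\to0$, with $\log(1/\delta)=o(\log(N/K))$. Letting $\varepsilon\to0$ slowly, we find that
$$(1+o(1))\,\alpha K\log(N/K)$$
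measurements are necessary and sufficient for lists of expected size $K(N/K)^{o(1)}$. If $K=N^{o(1)}$, we may take $\delta=K^{-2}$. The list then contains all heavy coordinates simultaneously with probability tending to 1.

## 6 Future Work

1. **Constants and speed.** The constant $C(\varepsilon)$ from our proofs is large, and our scan is slower than that of [1] by a factor of order $M$. We make no claim about performance at moderate problem sizes.
2. **Approximately sparse signals.** Theorem 1 allows independent stable noise. Replacing this noise by a dense tail of $\mathbf x$ would require a substitute for the independence used in Lemma 5.

## 7 Conclusion

A single $\alpha$-stable measurement carries about $1/(\alpha K)$ nats about a coordinate of relative weight $1/K$, and a polynomial-time decoder can use essentially all of it. This lowers the sample size of Li and Zhang from $K\log N$ to $(1+\varepsilon)\alpha K\log(N/K)+O_\varepsilon(K)$ at constant confidence. For listing the heavy coordinates of arbitrary signals, no linear sketch has a smaller leading term.

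## Appendix A. Proof of Lemma 1

Let $\beta=2-\varepsilon$. We use two standard facts [20].

* The density $f_\beta$ of $S_\beta\sim S(\beta,1)$ satisfies $f_\beta(z)\ge c(1+|z|)^{-1-\beta}$ and $|f_\beta^{(k)}(z)|\le C(1+|z|)^{-1-\beta-k}$ for $k=0,1,2$.
* $S$ is distributed as $Z^{1/\beta}S_\beta$, where $Z>0$ is independent of $S_\beta$ and $Ee^{-uZ}=\exp(-u^{\alpha/\beta})$.

(a) Given $Z$, the probability that $|S|>z$ is within constant factors of $\min(1,Z/z^\beta)$, and hence of $1-e^{-Z/z^\beta}$. The expectation of the latter is $1-\exp(-z^{-\alpha})$, which is within constant factors of $\min(1,z^{-\alpha})$.

(b) Markov's inequality gives $\Pr(Z^{1/\beta}\le z)\le e\,Ee^{-Z/z^\beta}=e\exp(-z^{-\alpha})$. For $u\ge0$, it follows that
$$\Pr(|S|^\alpha\le1/R)\le\Pr(Z^{1/\beta}\le R^{-1/\alpha}e^u)+\Pr(|S_\beta|\le e^{-u})\le e\exp(-Re^{-\alpha u})+Ce^{-u}.$$
For the first claim we may assume $R\ge1$, and we take $u=\frac14\log R$. For the second we take $u=R$.

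(c) For $k=1,2$, the inequality $|z|^k|f_\beta^{(k)}(z)|\le Cf_\beta(z)$ is preserved by scaling and mixing. It therefore holds for $f$, which proves (c) for $|z|\ge z_0$.

Fourier inversion gives $f(0)=\Gamma(1/\alpha)/(\pi\alpha)$ and $|f^{(k)}|\le\Gamma((k+1)/\alpha)/(\pi\alpha)$. Since $(\log\Gamma)'(u)\le\log u$,
$$|f^{(k)}|\le f(0)(3/\alpha)^{k/\alpha}=f(0)(2z_0)^{-k},\qquad k=1,2 .$$
Hence, for $|z|\le z_0$, we have $f(z)\ge f(0)/2$ and $|f^{(k)}(z)|/f(z)\le2\langle z\rangle^{-k}$. □

## Appendix B. Proof of Lemma 3

We use the VC inequality in the following form [21]. For $m$ i.i.d. samples and a class of events of VC dimension $d'$, with probability at least $1-e^{-u}$ all empirical frequencies are within $O(\sqrt{(d'+u)/m})$ of their probabilities.

The slabs $\{\mathbf s:|\mathbf v\cdot\mathbf s|\le\tau\}$, with $\mathbf v$ in a $d$-dimensional space and $\tau\ge0$, have VC dimension $O(d)$. For $C_0$ large, any accuracy depending only on $\varepsilon$ is thus achieved with probability $1-e^{-cM_1}$. Write $W=w(\mathbf v)$. The case $W=0$ is trivial.

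(a) Take the accuracy to be less than $\kappa_0$. The empirical distribution function of the $|r_j|^\alpha$ is then below $F(z_*)+\kappa_0$ at $z_*W$ and above it at $(1+\eta)z_*W$. So $z_*W\le Q\le(1+\eta)z_*W$, which is (2).

(b) Assume (a) for the vectors supported on $U$. A *profile* is a vector $(p_i)_{i\in U}$ whose entries are levels or zero, with $\kappa\le\sum_ip_i\le2\kappa$. There are at most $\binom{3d}{d}\le8^d$ profiles.

Fix a profile. Let $G_i=\{|s_i|^\alpha>1/p_i\}$, with $G_i$ and $J_i(p_i)$ empty if $p_i=0$. By Lemma 1(a), $\mu=\sum_i\Pr(G_i)$ lies in $[c\kappa,0.1]$. Chernoff's bound gives
$$\sum_i|J_i(p_i)|\le1.2\mu M_1\tag{4}$$
except with probability $e^{-cM_1}$.

On the fixed set where exactly one $G_i$ occurs, replace the corresponding entry $s_i$ by zero. The events of Lemma 2, indexed by $(\mathbf v,\tau)$, are preimages of slabs under this fixed map. They therefore have VC dimension $O(d)$. Taking accuracy $0.1\mu$, we obtain
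$$\sum_i\#\{j\in J_i(p_i):|r_j-v_is_{ij}|\le\tau\}\ge0.7\mu M_1\tag{5}$$
simultaneously for all $\mathbf v$ supported on $U$ and all $\tau$ with $\tau^\alpha\ge\Lambda w(\mathbf v)$, except with probability $e^{-cM_1}$. Take a union bound over profiles. By (4) and (5), for every profile and every $\mathbf v$, some $v_i$ with $p_i>0$ is supported at level $p_i$.

Now fix $\mathbf v$. Let $p_i^*$ be the largest level at which $v_i$ is not supported, or zero if there is none. If $\sum_ip_i^*\ge\kappa$, then setting some entries to zero produces a profile that contradicts the preceding paragraph. Hence $\sum_ip_i^*<\kappa$.

In particular, $p=p_i^*+\kappa/d$ is a level, and $v_i$ is supported at all levels $\ge p$. By its definition, so is $\hat v_i$. Two strict majorities of $J_i(p)$ intersect, so $|\hat v_i-v_i||s_{ij}|\le2\tau$ for some $j\in J_i(p)$. This gives $|\hat v_i-v_i|^\alpha\le4\Lambda a(p_i^*+\kappa/d)$. Since $a\le2W$, the sum over $i\in U$ is at most $16\Lambda\kappa W=\eta W$. □

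## Appendix C. Proof of Lemma 6

Rescale so that $a=1$. Then $W=w(\mathbf v)$ satisfies $1/2\le W\le1/(1+\eta)\le1-\eta^2$. Rounding gives
$$|v_i-t_i|\le\omega|t_i|,\qquad|v_i-t_i|^\alpha\le\eta^2q_i,\qquad(1-2\eta)q_i\le|t_i|^\alpha\le q_i .\tag{6}$$
If $t_i$ has grid index $m$, then $\omega(m+1)\le(1+\omega)^m$ implies $(m+1)^\alpha\le Kq_i/\eta^3$. Hence
$$\alpha\log(1/\nu(t_i))\le\alpha\log4+2Kq_i/\eta^3\le3Kq_i/\eta^3\le\eta M_2q_i .\tag{7}$$
We work with a single column $(s_i)$ and write $r=\sum_iv_is_i$ and $\xi_i=t_is_i$.

**Step 1: Candidates.** Apply Lemma 2 with $G_i=\{\omega|\xi_i|>\tau\}$ for $i\in B$, and $G_i$ empty otherwise. By Lemma 1(a), $cq_i\le\Pr(G_i)\le0.1q_i$ for $i\in B$. On the event of Lemma 2,
$$|r-\xi_i|\le\tau+\omega|\xi_i|\le2\omega|\xi_i|,$$
so $t_i$ is a candidate. The columns are independent, so (a) fails with probability at most $e^{-cM_2q(B)}$.

**Step 2: The mean.** Let $a_i=1-|t_i|^\alpha$, and put
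$$X_i=\alpha\log\frac{p_{a_i}(r-\xi_i)}{f(r)},\qquad X=\sum_{i\in B}X_i .$$
By (6), $r-\xi_i$ is stable with weight $b_i\le W-(1-\eta^2)q_i\le Wa_i$. Since $f$ decreases in $|z|$,
$$EX_i=\log\frac1{a_i}+\alpha E\log\frac{f((b_i/a_i)^{1/\alpha}S)}{f(W^{1/\alpha}S)}\ge\log\frac1{a_i}\ge(1-2\eta)q_i .\tag{8}$$

**Step 3: Reduction to an exponential moment.** Let $\phi(u)=e^u-1-u$. We will prove
$$E\phi(c|X-EX|)\le Cq(B).\tag{9}$$
The power series of $\phi$ then gives $Ee^{-u(X-EX)}\le\exp(Cu^2q(B))$ for $0\le u\le c$. By Chernoff's bound, the sum of $M_2$ independent copies of $X$ is at least $M_2(EX-\eta q(B))$, except with probability $e^{-cM_2q(B)}$. Together with (7) and (8), this proves (b).

By convexity and Jensen's inequality, it suffices to split $X$ into at most three pieces and prove (9) for each piece, centered at any constant.

By Lemma 1(c), the derivative of $\log p_b(z)$ with respect to $\log b$ is at most $C/\alpha$ in modulus. Since $a_i\ge\eta/2$,
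$$|X_i-Y_i|\le Cq_i,\qquad\text{where } Y_i=\alpha\big(\psi(r)-\psi(r-\xi_i)\big).$$
The piece $\sum_{i\in B}(X_i-Y_i)$ is therefore bounded by $Cq(B)$ and satisfies (9).

At most one coordinate has $q_i>W/2$. For every $b\ge0$, Lemma 1(c) gives
$$\alpha|\psi(bS)-\psi(b)|\le C\big|\log|S|^\alpha\big| .$$
The right side has uniformly exponential tails by Lemma 1(a,b). Both $r$ and $r-\xi_i$ are distributed as multiples of $S$, so $Y_i$ has uniformly exponential tails around a constant. As $q_i\ge1/4$, this piece satisfies (9).

From now on, $i$ ranges only over the coordinates of $B$ with $q_i\le W/2$.

**Step 4: Three estimates.** Let $m_i=\min(\langle r\rangle,\langle r-\xi_i\rangle)$. Since $\psi$ is even, integrating Lemma 1(c) gives
$$|Y_i|\le C\alpha\log(1+|\xi_i|/m_i).\tag{10}$$

For $R\ge1$, put $\rho=R^{-1/\alpha}$ and $\zeta_i=\xi_i/\rho$. We claim that
$$\Pr(m_i<2\rho\mid s_i)\le Ce^{-cR}.\tag{11}$$
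The event is empty unless $2\rho>z_0$, which forces $R\le48/\alpha$. Given $s_i$, both $r$ and $r-\xi_i$ are translates of a stable variable of weight at least $1/4$. By symmetry and unimodality, the probability is at most $2\Pr(|S|^\alpha\le16/R)$. Lemma 1(b) now gives (11).

Finally, let $g(z)=\min(z^2,|z|^{\alpha/2})$. Integrating the tail bound $\Pr(|\zeta_i|>z)\le C_1q_iRz^{-\alpha}$ gives
$$Eg(\zeta_i)\le C_1q_iR\Big(\frac2{2-\alpha}+1\Big)\le Cq_iR .\tag{12}$$

**Step 5: The case $B=\{i\}$.** Let $R^*$ be the least integer $R\ge1$ with $m_i\ge R^{-1/\alpha}$. By (11), $\Pr(R^*=R\mid s_i)\le Ce^{-cR}$. On this event, (10) gives, for small enough $c$,
$$\phi(c|Y_i|)\le\phi\Big(\frac\alpha2\log(1+|\zeta_i|)\Big)\le2g(\zeta_i).$$
The right side depends only on $s_i$ and $R$. By (12),
$$E\phi(c|Y_i|)\le C\sum_{R\ge1}e^{-cR}q_iR\le Cq_i,$$
as required.

**Step 6: The case $q(B)\ge\eta$.** Fix $R\ge1$. Let $G$ be the event that $\langle r\rangle\ge2\rho$ and that $m_i\ge\rho$ for every $i$ with $|\xi_i|>\rho$. By (11) and Lemma 1(a),
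$$\Pr(G^c)\le Ce^{-cR}\Big(1+\sum_i\Pr(|\xi_i|>\rho)\Big)\le Ce^{-cR}(1+C_1R).$$

On $G$, we treat small and large $\xi_i$ separately.

* If $|\xi_i|\le\rho$, then $\langle\cdot\rangle\ge\rho$ between $r$ and $r-\xi_i$. Taylor's formula and Lemma 1(c) give $|Y_i-\alpha\xi_i\psi'(r)|\le C\zeta_i^2$, with $|\psi'(r)|\le C/\rho$.
* If $|\xi_i|>\rho$, then (10) gives $|Y_i|\le C\alpha\log(1+|\zeta_i|)\le C\log(1+g(\zeta_i))$.

Thus $|\sum_iY_i|\le C(|\Sigma_1|+\Sigma_2)$ on $G$, where
$$\Sigma_1=\sum_i\zeta_i1\{|\zeta_i|\le1\},\qquad\Sigma_2=\sum_i\log(1+g(\zeta_i)).$$

The $\zeta_i$ are independent and symmetric, and $\cosh z\le1+z^2$ for $|z|\le1$. Hence each of $Ee^{\Sigma_1}$, $Ee^{-\Sigma_1}$ and $Ee^{\Sigma_2}$ is at most $\prod_i(1+Eg(\zeta_i))$, which is at most $e^{CR}$ by (12). Markov's inequality and the bound on $\Pr(G^c)$ yield
$$\Pr\Big(\Big|\sum_iY_i\Big|>CR\Big)\le Ce^{-cR}\qquad\text{for all }R\ge1 .$$
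So $E\phi(c|\sum_iY_i|)\le C\le Cq(B)/\eta$. This proves (9), and with it the lemma. □
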